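# Bounded linear regularity, strong CHIP, and the standard constraint qualification: a short proof in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Li showed that finitely many closed convex sets in Euclidean space are boundedly linearly regular whenever some common point lies in the relative interior of every nonpolyhedral set. We give a short proof of this theorem, including their global error estimate. It uses no duality, no separation theorem, and no previously known error bound, not even Hoffman's. The point is to center the argument in the relative interior of the intersection, where the active constraints define a subspace. The strong conical hull intersection property for such sets, and Hoffman's bound itself, are then obtained as consequences.

**Key words.** bounded linear regularity – constraint qualification – Hoffman's error bound – relative interior – strong CHIP

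*Mathematics Subject Classification:* Primary 90C25; Secondary 15A39, 52A20, 90C31

## 1. Introduction

### Three settings for an error bound

When is the distance to an intersection controlled by the distances to the individual sets? Three classical answers form the background of this note.

**Sets with a common interior point** A point that nearly satisfies every constraint becomes feasible after a short move toward a common interior point. This **contraction argument** goes back to Gubin, Polyak, and Raik [6]. (See also [12], [3], and [4, Lemma 2.3].)

**Polyhedra** For a consistent system of linear inequalities, **Hoffman's error bound** [7] requires no interior point. It is usually proved by duality. (See [11] and the references there.)

**The mixed case** Bauschke, Borwein, and Li [2, Theorem 7 and Corollary 5] cover both situations under the **standard constraint qualification**; see also [1, Theorem 5.6.2]. They dualize Hoffman's bound, estimate decompositions of normal vectors, and return to distances through the Fenchel–Young inequality. The simplest alternative known to us combines Hoffman's bound with the interior point case, as suggested in [2, Remark 9]. Both routes need the polyhedral case as a separately proved theorem.

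*Our purpose is to prove the mixed case directly, by one elementary argument that includes the polyhedral case.*

### Notation

Let $X$ be a Euclidean space with closed unit ball $B_X$. For a nonempty closed convex set $S$, we write $\operatorname{ri}S$ for its relative interior, $d(\cdot,S)$ for its distance function, and $P_S$ for the projection onto it. The normal cone at $c\in S$ is $N_S(c):=\{v:\langle v,q-c\rangle\le0,\ \forall q\in S\}$. A set is *polyhedral* if it is defined by finitely many nonstrict linear inequalities. We put $t^+:=\max\{t,0\}$.

In all that follows, $C_1,\dots,C_m$ are closed convex subsets of $X$, and

$$C:=\bigcap_i C_i\ne\emptyset,\qquad e(x):=\max_i d(x,C_i).$$

### Definitions and results

**Standard constraint qualification** This holds if, for some $r\in\{0,\dots,m\}$, the sets $C_{r+1},\dots,C_m$ are polyhedral and there is a point

$$z\in\bigcap_{i\le r}\operatorname{ri}C_i\ \cap\ \bigcap_{i>r}C_i. \tag{CQ}$$

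**(Bounded) linear regularity** The collection $\{C_1,\dots,C_m\}$ is *linearly regular* if $d(\cdot,C)\le\lambda e$ on $X$ for some $\lambda>0$. It is *boundedly linearly regular* if such an inequality holds on each bounded set, with $\lambda$ depending on the set.

**Strong CHIP** The collection has the *strong conical hull intersection property* if $N_C(c)=\sum_iN_{C_i}(c)$ at every $c\in C$.

We reprove the two central implications of [2].

**R1** Under (CQ), $d(x,C)\le\gamma(1+\|P_C(x)-z\|)\,e(x)$ for some $\gamma>0$ and all $x\in X$. In particular, the collection is boundedly linearly regular.

**R2** Every boundedly linearly regular collection has strong CHIP.

The statements are known. The contribution is the proof of R1, whose debts to earlier work are recorded in Remark 2.

### Plan of the paper

Section 2 contains the whole proof of R1. Section 3 proves R2 without subdifferential calculus. Section 4 deduces Hoffman's bound and recovers the explicit constant of [2].

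## 2. Bounded linear regularity via a relative interior point

### The main estimate

The proof quotes only the two most basic properties of relative interiors.

**Fact 1.** *([13, Theorems 6.1 and 6.2]) Suppose $S\subseteq X$ is nonempty and convex. Then $\operatorname{ri}S\neq\emptyset$, and the midpoint of a point of $\operatorname{ri}S$ and a point of $S$ lies in $\operatorname{ri}S$.*

**Theorem 1 (error bound under the standard constraint qualification).** *(see [2, Theorem 7]) Suppose $C_{r+1},\dots,C_m$ are polyhedral and $z$ satisfies (CQ). Then there is $\gamma>0$ such that*

$$d(x,C)\le\gamma\,\big(1+\|P_C(x)-z\|\big)\max_i d(x,C_i),\qquad\forall x\in X.$$

*Proof. Step 1. We may assume that $z=0\in\operatorname{ri}C$.*

Let $z'$ be the midpoint of $z$ and a point of $\operatorname{ri}C$. By Fact 1, $z'$ satisfies (CQ) and lies in $\operatorname{ri}C$. Passing from $z$ to $z'$ affects only $\gamma$, because $1+\|p-z'\|\le(1+\|z-z'\|)(1+\|p-z\|)$ for all $p$. Now translate $z'$ to the origin.

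*Step 2. Each $C_i$ equals $K_i\cap D_i$, where $K_i$ is a closed convex cone and $D_i$ is a convex neighborhood of $0$.*

For $i\le r$, the set $C_i$ is a neighborhood of $0$ in $K_i:=\operatorname{span}C_i$; take $D_i:=P_{K_i}^{-1}(C_i)$. For $i>r$, the set $C_i$ is given by finitely many inequalities $\langle a_j,x\rangle\le b_j$ with $b_j\ge0$. Let those with $b_j=0$ define $K_i$, and let the others define $D_i$. (An empty system defines $X$.)

Put $L:=\bigcap_iK_i$, so that $C=L\cap\bigcap_iD_i$. Choose $\delta>0$ with $\delta B_X\subseteq\bigcap_iD_i$.

*Step 3. The cone $L$ is a subspace, and there is $\kappa>0$ such that*

$$\|x-P_L(x)\|\le\kappa\,e(x),\qquad\forall x\in X. \tag{1}$$

If $y\in L$, then a small positive multiple of $y$ lies in $L\cap\delta B_X\subseteq C$. Since $0\in\operatorname{ri}C$, a small negative multiple of $y$ also lies in $C\subseteq L$. Hence the convex cone $L$ is a subspace.

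The function $f:=\max_i d(\cdot,K_i)$ is continuous, positively homogeneous, and positive outside $L$. Compactness of the unit sphere of $L^\perp$ thus gives $\kappa>0$ with $\|u\|\le\kappa f(u)$ for all $u\in L^\perp$. Moreover, $f$ is invariant under translations by $L$, because $K_i+L=K_i$. As $C_i\subseteq K_i$, we obtain

$$\|x-P_L(x)\|\le\kappa f\big(x-P_L(x)\big)=\kappa f(x)\le\kappa\,e(x).$$

*Final Step.* Fix $x\in X$, and put $y:=P_L(x)$ and $s:=(1+\kappa)e(x)/\delta$. By (1) and the convexity of $D_i$,

$$y\in C_i+(1+\kappa)e(x)B_X\subseteq D_i+sD_i=(1+s)D_i,\qquad\forall i.$$

Hence $y/(1+s)\in L\cap\bigcap_iD_i=C$, and so

$$(1+s)\,d(x,C)\le\|(1+s)x-y\|\le\kappa e(x)+s\|x\|\le\kappa e(x)+s\,d(x,C)+s\|P_C(x)\|.$$

Cancelling $s\,d(x,C)$ leaves

$$d(x,C)\le\Big(\kappa+\frac{1+\kappa}{\delta}\,\|P_C(x)\|\Big)\,e(x). \tag{2}$$

This is the assertion, with $\gamma:=\max\{\kappa,(1+\kappa)/\delta\}$. □

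**Corollary 1.** *(see [2, Corollaries 5 and 6]) Suppose the standard constraint qualification holds. Then $\{C_1,\dots,C_m\}$ is boundedly linearly regular. It is linearly regular if, in addition, $C$ is bounded or every $C_i$ is a cone.*

*Proof.* The quantity $\|P_C(x)-z\|$ is at most $\|x-z\|$, and it is also at most the diameter of $C$. For cones, $d(\cdot,C)$ and $e$ are positively homogeneous, so the bound on $B_X$ extends to $X$. □

### Comparison with earlier arguments

*Remark 1 (where the saving occurs).* At an arbitrary point satisfying (CQ), the set $L$ is merely a polyhedral cone, and one would invoke Hoffman's theorem to get (1). After the midpoint move in Step 1, $L$ is a subspace. Then (1) only expresses that a positive continuous function on a sphere has a positive minimum. The remaining linear inequalities are slack at the center, and the contraction needed for the nonpolyhedral sets handles them at no extra cost.

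The proof in [2] passes through Fact 1, Proposition 6, and Theorems 1, 2, and 6 of that paper. It also takes the normal cone formula [13, Corollary 23.8.1] as an input. None of these is needed above.

*Remark 2 (sources of the ideas).* The Final Step is the contraction of Gubin, Polyak, and Raik [6]. Preceding it by a projection onto an affine subspace is also classical; see [4, Lemma 2.3(b)]. For $i\le r$, the sets $D_i=C_i+K_i^\perp$ occur in the proof of [2, Theorem 2]. Linear regularity of cones that intersect in a subspace, which Step 3 proves directly, is derived by duality in [2, Corollary 9 and Remark 15].

Separating the inequalities that are tight on the whole solution set from the others is an old device. For its use in perturbation and error bounds, see Daniel [5], Wang and Pang [14], and Yi, Li, and Pong [15]. The closest work we know is Peña's [10]. It estimates the Hoffman constant of a homogeneous linear system through this partition, treats the tight block by a dual argument, and combines three separate constants. Here the partition is applied to the mixed collection as a whole, so that one projection and one contraction suffice.

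## 3. Strong CHIP

The next result is proved in [2, Theorem 3] with the subdifferential sum rule, and independently by Pang [9, Proposition 6]. For quantitative versions, see Ng and Yang [8]. To keep the passage from (CQ) to strong CHIP self-contained, we give a proof that only separates a point from a compact convex set.

**Theorem 2 (from an error bound to strong CHIP).** *Suppose $c\in C$, $\lambda>0$, and $d(\cdot,C)\le\lambda e$ near $c$. Then every $v\in N_C(c)$ can be written as $v=\sum_iv_i$ with $v_i\in N_{C_i}(c)$ and $\sum_i\|v_i\|\le\lambda\|v\|$. Consequently, strong CHIP holds under bounded linear regularity, and hence under the standard constraint qualification.*

*Proof.* We may assume $\|v\|=1$. The set

$$M:=\Big\{\sum_iv_i:\ v_i\in N_{C_i}(c),\ \sum_i\|v_i\|\le\lambda\Big\}$$

is compact and convex, and it contains $0$. Suppose $v\notin M$. Then some $h\in X$ satisfies

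$$\langle v,h\rangle>\max_{w\in M}\langle w,h\rangle\ge0. \tag{3}$$

Put $x_n:=c+h/n$. For every $q\in C$, we have $\|x_n-q\|\ge\langle v,x_n-q\rangle\ge\langle v,h\rangle/n$. Thus there is a fixed index $i$ such that, along a subsequence,

$$0<\langle v,h\rangle/n\le d(x_n,C)\le\lambda\,d(x_n,C_i).$$

Let $p_n:=P_{C_i}(x_n)$ and $u_n:=(x_n-p_n)/\|x_n-p_n\|\in N_{C_i}(p_n)$. Since $c\in C_i$,

$$d(x_n,C_i)=\langle u_n,x_n-p_n\rangle\le\langle u_n,x_n-c\rangle=\langle u_n,h\rangle/n.$$

Hence $\langle v,h\rangle\le\langle\lambda u_n,h\rangle$. Let $u$ be a cluster point of $(u_n)$. Because $p_n\to c$, it is a unit vector in $N_{C_i}(c)$. So $\lambda u\in M$ and $\langle v,h\rangle\le\langle\lambda u,h\rangle$, contradicting (3).

The last assertion follows from Corollary 1 and the inclusion $\sum_iN_{C_i}(c)\subseteq N_C(c)$, which is immediate from the definition. □

## 4. Applications to linear inequalities

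### Hoffman's bound as a consequence

Corollary 1 already covers homogeneous systems. The standard reduction to finitely many active sets (compare [11]) gives the general case.

**Corollary 2.** *(Hoffman [7]) Suppose $a_1,\dots,a_k$ are unit vectors in $X$. Then there is $\eta>0$ such that, for every $b\in\mathbb R^k$ for which $Q:=\{x:\langle a_j,x\rangle\le b_j,\ \forall j\}$ is nonempty,*

$$d(x,Q)\le\eta\max_j\big(\langle a_j,x\rangle-b_j\big)^+,\qquad\forall x\in X.$$

*In particular, finitely many polyhedral sets with a common point are linearly regular.*

*Proof.* Let $x\notin Q$ and $p:=P_Q(x)$. The set $J:=\{j:\langle a_j,p\rangle=b_j\}$ is nonempty, and the cone $T_J:=\{h:\langle a_j,h\rangle\le0,\ \forall j\in J\}$ agrees with $Q-p$ near $0$. So $0$ is a local, and by convexity a global, minimizer of $h\mapsto\|x-p-h\|$ on $T_J$. Apply Corollary 1, with $r=0$, to the halfspaces defining $T_J$. It gives $\eta_J>0$, independent of $b$ and $x$, with

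$$d(x,Q)=d(x-p,T_J)\le\eta_J\max_{j\in J}\langle a_j,x-p\rangle^+=\eta_J\max_{j\in J}\big(\langle a_j,x\rangle-b_j\big)^+.$$

Let $\eta$ be the largest of the finitely many $\eta_J$.

For the last assertion, pool the normalized inequalities of all the sets. Each residual is the distance to a halfspace containing one of the sets, so it is at most $e(x)$. □

### The explicit constant

*Remark 3.* The proof of [2, Theorem 7] exhibits a specific constant, which can now be recovered too. Suppose (CQ) holds, and translate the given $z$ to $0$ without taking a midpoint. Let $\delta>0$ satisfy $\delta B_X\cap\operatorname{span}C_i\subseteq C_i$ for all $i\le r$. For these $i$, define $K_i$ and $D_i$ as in Step 2. For $i>r$, put $K_i:=C_i$ and $D_i:=X$. Then $\delta B_X\subseteq D_i$ for every $i$.

Corollary 2 gives (1) for $L:=\bigcap_iK_i$, with a constant $\beta$ depending only on the affine hulls of $C_1,\dots,C_r$ and on $C_{r+1},\dots,C_m$. The Final Step applies unchanged, since $L$ is closed, convex, and contains $0$. In the original coordinates, (2) reads

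$$d(x,C)\le\Big(\beta+\frac{1+\beta}{\delta}\,\|P_C(x)-z\|\Big)\max_id(x,C_i),\qquad\forall x\in X,$$

with $\beta$ independent of $z$ and $\delta$. This is the form obtained in [2], with the maximum in place of the sum.
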